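\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\cal F}}
\newcommand{\Ball}{{\mathbb B}}

\begin{document}
\title{Consistent estimation of the architecture of perceptrons with unknown transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression by a multilayer perceptron (MLP) with Gaussian noise and $d\geq2$ inputs. Each hidden unit has its own unknown transfer function, so units with parallel weights count as one. For one hidden layer, we prove that a penalized likelihood criterion finds the minimal number of hidden units almost surely. The transfer functions need only have locally bounded variation with polynomial growth, and the unknown input density need only be locally bounded below. No identifiability condition is required, and no known bound on the weights or on the number of units. We then consider logistic networks with at most $M$ units, bounded and non-degenerate weights, separated directions and Gaussian inputs of fixed dimension. The number of observations needed to count their units is $\exp(\Theta(M^{2/(3(d-1))}))$, whether or not the transfer function is known, and the same criterion attains this order. With two hidden layers and unknown transfer functions, no consistent estimator of the number of units exists, even for smooth networks with four units.
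\end{abstract}

\section{Introduction}
Choosing the number of hidden units is the first statistical problem met by the user of an MLP. It is not a regular problem, because redundant units make the Fisher information singular (see White \cite{White} and Fukumizu \cite{Fukumizu}). Rynkiewicz \cite{R06} gave conditions for the consistency of penalized likelihood: the parameters lie in a known compact set, the number of units has a known bound, and the transfer function is known, smooth and satisfies two linear independence conditions. Later work treats more general noise and dependent data \cite{R12,R13,Mendes}, still in parametric models.

However, the transfer function is a convention of the modeller. If the data come from one unit with another transfer function, there is usually no true number of sigmoidal units at all. It is therefore natural to ask whether the architecture can be estimated when the transfer functions are unknown, and how many observations this takes.

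With one hidden layer, this is the problem of the number of terms in the projection pursuit regression of Friedman and Stuetzle \cite{FS}. Diaconis and Shahshahani \cite{DS} and Yuan \cite{Yuan} studied the uniqueness of such representations. Chen \cite{Chen} estimated the regression function under restrictions on the directions. Buhmann and Pinkus \cite{BP} recovered the terms from exact derivatives, under a non-degeneracy condition, and Fornasier, Vyb\'iral and Daubechies \cite{FVD} recovered linearly independent weights of smooth units. To our knowledge, no estimator of the number of terms was known to be consistent without conditions of this kind. The obstacle is that the weights need not be unique, and that a network can be a limit of smaller ones, as happens for tensor rank \cite{dSL}.

The main result of this paper is that the answer depends on the depth. With one hidden layer, a single penalized criterion is consistent under mild conditions on the variation of the transfer functions and on the input density (Theorem \ref{main}). With two hidden layers, no estimator is consistent (Theorem \ref{deep}). We also determine the order of the logarithm of the necessary sample size, for separated logistic units and Gaussian inputs of fixed dimension, and the dimension above which this sample size becomes polynomial (Theorem \ref{size}). A similar contrast between low and high dimension was found for Gaussian mixtures by Anderson et al.\ \cite{ABGRV}.

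The key step for consistency is to show that some polynomial projection of the true function already needs the true number of units. Real algebraic geometry then shows that smaller networks can approach the true function only at a polynomial cost in their norm.

\section{The model}
\subsection{The true number of hidden units}
Let $d\geq2$. For a function $g$ on an interval $I$, let $V_I(g)$ be the sum of $\sup_I|g|$ and of the total variation of $g$ on $I$. We call $g:\R\to\R$ \emph{admissible} if $V_{[-r,r]}(g)$ is bounded by a polynomial in $r$. Sigmoids, thresholds, Lipschitz functions and polynomials are admissible. An MLP with one hidden layer of $k$ units is a sum of $k$ ridge functions,
\begin{equation}\label{mlp}
F(x)=\sum_{j=1}^k g_j(v_j^Tx),\qquad \|v_j\|=1,\quad g_j\mbox{ admissible}.
\end{equation}
The usual MLP $\beta+\sum_ja_j\phi(b_j+w_j^Tx)$ has this form whenever $\phi$ is admissible. We observe i.i.d.\ pairs $(X_t,Y_t)$ with
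\[
Y_t=F^0(X_t)+\varepsilon_t,
\]
where $\varepsilon_t$ is ${\cal N}(0,\sigma^2)$ and independent of $X_t$. The \emph{true number of hidden units} $k^0$ is the least $k\geq1$ such that $F^0$ has the form (\ref{mlp}) almost everywhere.

We will often use a device of \cite{DS}. Given unit vectors $v,u_1,\dots,u_r$, choose unit vectors $e_i\perp u_i$ with $e_i^Tv=\sin\angle(v,u_i)$, and put $D=\partial_{e_1}\cdots\partial_{e_r}$. In the sense of distributions, $D$ annihilates all ridge functions with directions $u_1,\dots,u_r$, and
\begin{equation}\label{op}
D\big[g(v^Tx)\big]=\Big(\prod_{i=1}^r\sin\angle(v,u_i)\Big)\,g^{(r)}(v^Tx).
\end{equation}
This gives at once the following classical fact.

\begin{lemma}\label{unique}
Let $u_1,\dots,u_r$ be pairwise non-parallel unit vectors and let the $f_j$ be locally integrable. If $\sum_jf_j(u_j^Tx)=0$ a.e.\ on a convex open set $O$, then each $f_j$ is a.e.\ a polynomial of degree less than $r$ on the interval $u_j^TO$.
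\end{lemma}

So if the $v_j$ in (\ref{mlp}) are pairwise non-parallel and no $g_j$ is a.e.\ a polynomial, then $k^0=k$: this is the ordinary number of units. The lemma also shows that two representations differ only by polynomials. Hence $k^0$ does not decrease if all locally integrable transfer functions are allowed.

In general the model is not identifiable. The function $x_1^2+x_2^2$ has a continuum of minimal representations. The function $x_1^2x_2$ needs three units, but it is the limit of the two-unit networks $((x_1+\epsilon x_2)^3-x_1^3)/(3\epsilon)$.

\subsection{Likelihood of the model}
Up to an affine transformation, the Gaussian log-likelihood is minus the sum of squared errors. A single unrestricted unit interpolates the data, so we use a slowly growing sieve. Let $\F_{k,B}$ be the set of functions (\ref{mlp}) with $V_\R(g_j)\leq B$ for all $j$. Put
\[
B_n=e^{\sqrt{\log n}},\qquad Q_n=[-\log n,\log n]^d,\qquad
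l_n(F)=-\sum_{t=1}^n(Y_t-F(X_t))^2\,1_{Q_n}(X_t).
\]
Nothing here depends on $\sigma$ or on the law $P$ of the inputs. The values that a unit can take on the sample depend only on the order of the projections $v_j^TX_t$. Maximizing $l_n$ over $\F_{k,B}$ therefore amounts to finitely many convex quadratic programs.

\section{Identification of the architecture with one hidden layer}
Let $\hat k$ be the smallest maximizer, over \emph{all} integers $k\geq1$, of
\begin{equation}\label{crit}
T_n(k)=\max\{l_n(F):F\in\F_{k,B_n}\}-p_n(k).
\end{equation}
We make the following assumptions.
\begin{description}
\item[H-1:] $F^0$ has the form (\ref{mlp}) for some finite $k$.
\item[H-2:] $P$ has a density $q$ that is bounded away from zero on every compact set.
\item[H-3:] $p_n(k)=kn^{\alpha}$ with $1/2<\alpha<1$.
\end{description}

\begin{theorem}\label{main}
Assume H-1, H-2 and H-3.
\begin{enumerate}
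\item[(a)] Almost surely, $\hat k=k^0$ for all large $n$.
\item[(b)] Suppose also that no $g_j$ in a minimal representation of $F^0$ is a.e.\ a polynomial. Then the estimators $\hat v_j$ of Section \ref{dir} satisfy, up to order and signs, $\max_j\|\hat v_j-v_j\|=O(n^{-1/2+\epsilon})$ almost surely, for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

\paragraph*{Remark}
The number $k^0$ may exceed $d$, and no moment of the inputs is needed. The penalty is heavier than BIC; such penalties were tried for known transfer functions in \cite{R12}. Unlike in \cite{R06}, parallel units are not separated, since their sum is a single unit with another transfer function.

The proof has a probabilistic step and a geometric step. We fix a minimal representation (\ref{mlp}) of $F^0$. Its directions are pairwise non-parallel. Since $P$ has a density, we may assume that it holds everywhere.

\subsection{A sufficient condition for exact selection}
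The letters $H,H'$ denote half-spaces, open or closed, including $\R^d$. For every finite signed measure $\nu$ and every $F\in\F_{k,B}$,
\begin{equation}\label{half}
\Big|\int F\,d\nu\Big|\leq kB\sup_H|\nu(H)|,\qquad
\Big|\int F^2d\nu\Big|\leq (kB)^2\sup_{H,H'}|\nu(H\cap H')|.
\end{equation}
For the first inequality, write each $g_j$ as $g_j(-\infty)$ plus the difference of its positive and negative variations, and write these monotone functions as integrals of indicators of half-lines, as in Barron \cite{Barron}. For the second, apply the first twice.

Let $P_n$ be the empirical law of the inputs and $\rho_n=C_0(1+\sigma)\sqrt{d\log n/n}$. If the absolute constant $C_0$ is large enough, then for $n\geq2$, with probability at least $1-n^{-2}$,
\begin{equation}\label{event}
\sup_H\Big|\frac1n\sum_{t=1}^n\varepsilon_t1_{H\cap Q_n}(X_t)\Big|\leq\rho_n,\qquad
\sup_{H,H'}|(P_n-P)(H\cap H'\cap Q_n)|\leq\rho_n.
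\end{equation}
Indeed, half-spaces cut out at most $(n+1)^{d+1}$ subsets of the sample. The first bound is then a union bound given the inputs, and the second is the Vapnik--Chervonenkis inequality \cite[Chapter 12]{DGL}. Put
\[
\Delta_n^2=\inf\Big\{\int_{Q_n}(F-F^0)^2dP:\ F\in\F_{k^0-1,B_n}\Big\},
\]
with $\Delta_n=\infty$ if $k^0=1$.

\begin{lemma}\label{select}
Assume H-3, and suppose that $F^0$ agrees on $Q_n$ with some $F_n^0\in\F_{k^0,B_n}$. If
\begin{equation}\label{cond}
8(k^0B_n)^2\rho_n<n^{\alpha-1}\qquad\mbox{and}\qquad\Delta_n^2\geq2k^0n^{\alpha-1},
\end{equation}
then $\hat k=k^0$ with probability at least $1-n^{-2}$.
\end{lemma}

\paragraph*{Proof}
Assume (\ref{event}). For $F\in\F_{k,B_n}$, the difference $G=F-F_n^0$ lies in $\F_{k+k^0,B_n}$. By (\ref{half}),
\[
\frac1n\big(l_n(F^0_n)-l_n(F)\big)\geq\int_{Q_n}G^2dP_n-2(k+k^0)B_n\rho_n.
\]
If $k>k^0$, then $k+k^0\leq3k^0(k-k^0)$, so
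\[
\frac1n\big(T_n(k^0)-T_n(k)\big)\geq(k-k^0)\big(n^{\alpha-1}-6k^0B_n\rho_n\big)>0.
\]
If $k<k^0$, the second part of (\ref{half}) gives
\[
\frac1n\big(T_n(k^0)-T_n(k)\big)\geq\Delta_n^2-4(k^0B_n)^2\rho_n-4k^0B_n\rho_n-k^0n^{\alpha-1}>0.\quad\blacksquare
\]

\subsection{Reduction to a finite-dimensional model}
The example $x_1^2x_2$ shows that the distance from $F^0$ to smaller networks can tend to zero as their norm grows. The next lemma bounds the speed.

\begin{lemma}\label{loja}
Assume H-1 and $k^0\geq2$. There are a ball $\Ball$ and a number $\gamma>0$, depending on $F^0$, such that for all large $B$,
\[
\inf\{\|F-F^0\|_{L^2(\Ball)}:F\in\F_{k^0-1,B}\}\geq B^{-\gamma},
\]
where $\Ball$ carries the uniform probability.
\end{lemma}

\paragraph*{Proof}
Put $k=k^0-1$. Choose $R$ so large that each distribution $g_j^{(2k)}$ that is nonzero on $\R$ is already nonzero on $(-R,R)$. Let $\Ball$ be the centred open ball of radius $R$. Let $\Pi_N$ be the orthogonal projection of $L^2(\Ball)$ on the polynomials of degree at most $N$, with $\Pi_{-1}=0$.

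\emph{Step 1: projections preserve ridge functions} (compare \cite{LS}). The slices $\{v^Tx=t\}$ of $\Ball$ are balls of radius $\sqrt{R^2-t^2}$, whose centred odd moments vanish. So the conditional expectation given $v^Tx$ maps a polynomial of degree at most $N$ to a polynomial in $v^Tx$ of degree at most $N$. Being self-adjoint, it commutes with $\Pi_N$. Hence $\Pi_m-\Pi_{m-1}$ maps $g(v^Tx)$ to a multiple of $U_m(v^Tx)$, where $U_m$ is the orthogonal polynomial of degree $m$ for the law of one coordinate.

\emph{Step 2: for some $N$, $\Pi_NF^0$ is not a sum of $k$ ridge polynomials.} Suppose the contrary. Let $\Omega$ be the set of $k$-tuples $u=(u_1,\dots,u_k)$ of pairwise non-parallel unit vectors, and
\[
Z_m=\big\{u\in\Omega:\ (\Pi_m-\Pi_{m-1})F^0\in\mbox{span}\{U_m(u_i^Tx):1\leq i\leq k\}\big\}.
\]
We can merge parallel terms and add zero terms, so by Step 1 every intersection $Z_0\cap\dots\cap Z_N$ is nonempty. For $m\geq k$ and $u\in\Omega$, the functions $U_m(u_i^Tx)$ are linearly independent by Lemma \ref{unique}. For such $m$, $Z_m$ is therefore the zero set in $\Omega$ of a Gram determinant, which is a polynomial in $u$. By Hilbert's basis theorem, $\bigcap_{m\geq k}Z_m$ equals a finite subintersection. So some $u$ belongs to all the $Z_m$, $m\geq0$.

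Let $W$ be the closure in $L^2(\Ball)$ of the sums of ridge polynomials with directions $u_1,\dots,u_k$. It contains $F^0$, and all bounded measurable ridge functions with these directions. Let $J$ be the set of indices $j$ such that $v_j$ is parallel to no $u_i$. For $j\in J$, form the operator (\ref{op}) with $v=v_j$, using the $u_i$ and the $k$ other true directions. On $\Ball$ it annihilates $W$ and the other true units, so $g_j^{(2k)}=0$ on $(-R,R)$. By the choice of $R$, $g_j$ is a.e.\ a polynomial on $\R$.

Thus $p(x)=\sum_{j\in J}g_j(v_j^Tx)$ is a.e.\ a polynomial. It lies in $W$, because $F^0$ and the remaining units do. Applying $\Pi_N$ with $N\geq\deg p$ shows that $p$ is a sum of ridge polynomials with directions $u_1,\dots,u_k$, on $\Ball$ and hence on $\R^d$. So $F^0$ has a representation with $k$ units, which contradicts the definition of $k^0$.

\emph{Step 3: the rate.} Fix $N$ as in Step 2. Let $K_B$ be the set of sums of $k$ ridge polynomials of degree at most $N$, each of norm at most $B$. This set is compact, so $\delta(B)=\mbox{dist}(\Pi_NF^0,K_B)$ is positive. By the Tarski--Seidenberg theorem, $1/\delta$ is semi-algebraic. A semi-algebraic function of one variable grows at most polynomially at infinity \cite[Section 2.6]{BCR}, so $\delta(B)\geq B^{-\gamma}$ for large $B$. Finally, if $F\in\F_{k,B}$, then $\Pi_NF\in K_B$ by Step 1, and $\|F-F^0\|\geq\|\Pi_NF-\Pi_NF^0\|\geq\delta(B)$. $\blacksquare$

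\paragraph*{Proof of Theorem \ref{main}(a)}
Restrict each $g_j$ to $[-\sqrt d\log n,\sqrt d\log n]$ and extend it by constants. Since $B_n$ exceeds every power of $\log n$, this gives $F^0_n\in\F_{k^0,B_n}$ for large $n$. By H-2 and Lemma \ref{loja}, $\Delta_n^2\geq cB_n^{-2\gamma}$ for some $c>0$ and all large $n$. As $B_n=n^{o(1)}$, both conditions (\ref{cond}) hold eventually. We conclude by Lemma \ref{select} and the Borel--Cantelli lemma. $\blacksquare$

\subsection{Estimation of the directions}\label{dir}
We estimate linear functionals of $F^0$ with balancing weights, in the spirit of \cite{HW}. Let $(\psi_r)_{r\geq1}$ list all partial derivatives, of all orders, of the rational translates and dilates of one smooth compactly supported probability density. No nonzero distribution vanishes on all the $\psi_r$. Call $r\leq n$ \emph{feasible} if some $\omega\in\R^n$ satisfies
\[
|\omega_t|\leq B_n1_{Q_n}(X_t)\ \mbox{ for all }t,\qquad
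\sup_H\Big|\frac1n\sum_t\omega_t1_H(X_t)-\int_H\psi_r\Big|\leq\frac{B_n}{\sqrt n}.
\]
In that case take the solution of least Euclidean norm, which depends only on the inputs, and put $\hat m_r=n^{-1}\sum_t\omega_tY_t$. Let $\hat F\in\F_{\hat k,B_n}$ minimize, to within $n^{-1/2}$, the maximum of $|\hat m_r-\int F\psi_r|$ over the feasible $r$. Its directions are the estimators $\hat v_j$.

\paragraph*{Proof of Theorem \ref{main}(b)}
All statements hold almost surely for large $n$. Each fixed $r$ is feasible, by the Vapnik--Chervonenkis inequality with the bounded weights $\omega_t=\psi_r(X_t)/q(X_t)$. By (\ref{half}) and a Gaussian union bound, uniformly over the feasible $r$,
\[
\Big|\hat m_r-\int F_n^0\psi_r\Big|\leq k^0B_n^2n^{-1/2}+O\big(B_n\sqrt{\log n/n}\big).
\]
Since $\hat k=k^0$, it follows that $\int(\hat F-F^0)\psi_r=O(n^{-1/2+\epsilon})$ for each fixed $r$.

Fix $i$, and choose $\psi_r$ on which $g_i^{(2k^0-1)}(v_i^Tx)$ does not vanish. Form the operator (\ref{op}) with $v=v_i$, using all the $\hat v_j$ and the other $v_j$. Then $D\psi_r$ is a combination, with bounded coefficients, of a fixed finite set of functions from our list. Testing $D(F^0-\hat F)$ against $\psi_r$ gives
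\[
\prod_{j=1}^{k^0}\sin\angle(v_i,\hat v_j)=O(n^{-1/2+\epsilon}).
\]
So each of the $k^0$ distinct true lines is approached by one of the $k^0$ estimated lines. This correspondence is then a bijection, and all factors but one are bounded away from zero. $\blacksquare$

\section{The number of observations needed}
Consistency does not say how large $n$ must be. We answer this question for the logistic function $\phi(t)=1/(1+e^{-t})$. Let $M\geq3$ and $0<\eta\leq1/2$, and put
\[
\kappa=M^{1/(d-1)},\qquad\vartheta=\eta/\kappa,\qquad\Lambda=\big(\kappa\min\{d,\log M\}\big)^{2/3}.
\]
Let ${\cal C}_M$ be the set of functions $\beta+\sum_{j=1}^ka_j\phi(b_j+w_j^Tx)$ with $1\leq k\leq M$ and
\[
|\beta|,|b_j|\leq1/\eta,\qquad\eta\leq|a_j|,\|w_j\|\leq1/\eta,\qquad\|v_i\pm v_j\|\geq\vartheta\quad(i\neq j),
\]
where $v_j=w_j/\|w_j\|$. For fixed $d$, $\vartheta$ has the largest order possible for $M$ directions. By Lemma \ref{unique}, such a function has $k^0=k$.

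\begin{theorem}\label{size}
Let $P={\cal N}(0,I_d)$ and $\sigma>0$, and assume H-3. There are $c,C>0$, depending only on $\eta$, $\sigma$ and $\alpha$, such that for all $M\geq3$ and $d\geq2$:
\begin{enumerate}
\item[(a)] If $n\geq(Md)^Ce^{C\Lambda}$, then for every $F^0\in{\cal C}_M$ the estimator defined by (\ref{crit}) equals $k^0$ with probability at least $1-n^{-2}$.
\item[(b)] If $1\leq n\leq cM^{-2}e^{c\Lambda}$, then every estimator of $k^0$, even one that knows $\phi$, $\sigma$ and $P$, is wrong with probability at least $1/4$ for some $F^0\in{\cal C}_M$.
\end{enumerate}
\end{theorem}

\paragraph*{Remark}
For fixed $d$ and $M\to\infty$, the logarithm of the necessary sample size has exact order $M^{2/(3(d-1))}$. If $d-1\geq2\log M/\log\log M$, then $\Lambda\leq\log M$ and polynomially many observations suffice. If $d\leq(2-\epsilon)\log M/\log\log M$, then $d\kappa\geq\kappa\log M/\log\kappa$ gives $\Lambda/\log M\to\infty$, and they do not.

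Below, $C$ denotes constants that depend only on $\eta$, $\sigma$ and $\alpha$, and norms of functions are Gaussian $L^2$ norms.

\subsection{Distance to the smaller networks}
Let $h_m$ be the orthonormal Hermite polynomials. Write $g=\sum_m\hat g_mh_m$ and $E_m(g)=(\sum_{i\geq m}\hat g_i^2)^{1/2}$. We recall that $h_m'=\sqrt m\,h_{m-1}$ and that, for unit vectors $v_j$,
\begin{equation}\label{herm}
\Big\|\sum_jg_j(v_j^Tx)\Big\|^2=\sum_{m\geq0}\ \sum_{i,j}\hat g_{i,m}\hat g_{j,m}(v_i^Tv_j)^m,
\end{equation}
where each inner sum is nonnegative. Let $\lambda_l$ be the smallest eigenvalue of the matrix $\Gamma_l=((v_i^Tv_j)^l)_{i,j}$ formed with the true directions. The next lemma uses the classical bound on tensor rank by the rank of a flattening; Hermite tensors of networks are used in \cite{JSA}.

\begin{lemma}\label{flat}
Let $F^0=\sum_{j=1}^kg_j(v_j^Tx)$ with square integrable $g_j$, and let $l\geq1$. Every sum $F$ of fewer than $k$ square integrable ridge functions satisfies $\|F-F^0\|\geq\lambda_l\min_jE_{2l}(g_j)$.
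\end{lemma}

\paragraph*{Proof}
To a sum of ridge functions associate the Hilbert--Schmidt operator
\[
A=\sum_jv_j^{\otimes l}\otimes z_j,\qquad z_j=\big(\hat g_{j,m}v_j^{\otimes(m-l)}\big)_{m\geq2l}.
\]
By (\ref{herm}), $\|A(F)-A(F^0)\|_{HS}\leq\|F-F^0\|$. Since $A(F)$ has rank less than $k$, the left side is at least the $k$-th singular value of $A(F^0)$.

The Gram matrix of the $v_j^{\otimes l}$ is $\Gamma_l$. That of the $z_j$ is the entrywise product of $\Gamma_l$ with the positive semidefinite matrix $(\sum_{m\geq2l}\hat g_{i,m}\hat g_{j,m}(v_i^Tv_j)^{m-2l})_{i,j}$, whose diagonal entries are $E_{2l}(g_j)^2$. By the Schur product theorem applied to $\Gamma_l-\lambda_lI$, its eigenvalues are at least $\lambda_l\min_jE_{2l}(g_j)^2$. The square of the $k$-th singular value is at least the product of the smallest eigenvalues of the two Gram matrices. $\blacksquare$

\begin{lemma}\label{eig}
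Consider at most $M$ unit vectors with $\|v_i\pm v_j\|\geq\vartheta$ for $i\neq j$.
\begin{enumerate}
\item[(i)] If $l\geq2\vartheta^{-2}\log(2M)$, then $\lambda_l\geq1/2$.
\item[(ii)] Let $N=\lceil7/\vartheta\rceil$ and $L=2d(N-1)$, and let $l$ be the least even integer with $l\geq L^{4/3}$. Then $\lambda_l\geq\frac12L^{-2d}\exp(-3L^{2/3})$.
\end{enumerate}
\end{lemma}

\paragraph*{Proof}
Part (i) follows from $|v_i^Tv_j|\leq1-\vartheta^2/2$ and diagonal dominance. For (ii), we compare $\Gamma_l$ with a kernel of low degree, as is done in scattered data interpolation \cite{NSW}. Define an even polynomial $f$ of degree $L$ by $f(\cos\theta)=(\sin N\theta/(N\sin\theta))^{2d}$. Then $f(1)=1$, and on $[-1,1]$ we have $0\leq f(t)\leq\min\{1,(N^2(1-t^2))^{-d}\}$.

Put $\delta_{ij}=\min\|v_i\pm v_j\|$, so that $1-(v_i^Tv_j)^2\geq\delta_{ij}^2/2$. By comparison of volumes, at most $(5\cdot2^r)^d$ indices $j$ satisfy $\delta_{ij}<2^{r+1}\vartheta$. Therefore
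\[
\sum_{j\neq i}f(v_i^Tv_j)\leq\sum_{r\geq0}(5\cdot2^r)^d\Big(\frac{2}{49\cdot4^r}\Big)^d\leq\frac12,
\]
and the matrix $(f(v_i^Tv_j))_{i,j}$ is at least $I/2$.

Let $K_s$ be the reproducing kernel of the spherical harmonics of degree $s$, for the uniform probability on the sphere. It is positive semidefinite. By the Funk--Hecke formula \cite{DX},
\[
f(u^Tv)=\sum_{s\leq L}f_sK_s(u,v),\qquad(u^Tv)^l=\sum_{s\leq l}\mu_sK_s(u,v),
\]
where the sums run over even $s$, $|f_s|\leq\sup|f|=1$, and
\[
\mu_0=\prod_{0\leq i<l/2}\frac{2i+1}{2i+d}\geq(el)^{-d},\qquad\frac{\mu_s}{\mu_{s+2}}=1+\frac{2s+d}{l-s}.
\]
Since $L\geq26d\geq52$, we have $l\geq2L$ and $el\leq L^2$. For $s<L$ the last ratio thus lies between $1$ and $1+6L/l$. So $\mu_s\geq\mu_L\geq L^{-2d}e^{-3L^2/l}$ for $s\leq L$. Hence $\Gamma_l\geq\mu_L(f(v_i^Tv_j))_{i,j}\geq\mu_LI/2$. $\blacksquare$

The upper bound in the next lemma is a case of a theorem of Hille \cite{Hille}. We need the lower bound for every $m$, so we give a direct proof of both.

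\begin{lemma}\label{tail}
For $m\geq1$, $E_m(\phi)^2\leq2\cdot2^{-\sqrt m/2}$. If $g(t)=\phi(b+st)$ with $|b|\leq1/\eta$ and $\eta\leq s\leq1/\eta$, then $E_m(g)\geq e^{-C\sqrt m}$.
\end{lemma}

\paragraph*{Proof}
We have $|\phi(z)|\leq1$ for $|\mbox{Im}\,z|\leq\pi/2$, so $|\phi^{(r)}|\leq r^r$ on $\R$. For $r\leq m/2$ this gives $(m/2)^rE_m(\phi)^2\leq\|\phi^{(r)}\|^2\leq r^{2r}$. Taking $r=\lfloor\sqrt m/2\rfloor$ proves the first claim.

Let $p$ be the projection of $g$ on the polynomials of degree less than $m$, and $\epsilon=\|g-p\|=E_m(g)\leq1$. We have $\|p^{(r)}\|\leq m^{r/2}$. Averaging the Taylor expansion of $p$ at $t$ over $t\in[-1,1]$ gives $|p(z)|\leq Ce^{(|z|+1)\sqrt m}$ for complex $z$. Consider the entire function
\[
\Psi(z)=\int_0^z\big((1+e^{-b-s\zeta})p(\zeta)-1\big)\,d\zeta.
\]
On the real line the integrand is $(1+e^{-b-s\zeta})(p-g)(\zeta)$, so $|\Psi|\leq C\epsilon$ on $[-1,1]$. With $\varrho=(\pi+1/\eta)/\eta$, we also have $|\Psi|\leq Ce^{C\sqrt m}$ for $|z|\leq3\varrho$. By the two-constants theorem, $|\Psi|\leq C\epsilon^\tau e^{C\sqrt m}$ for $|z|\leq2\varrho$, where $\tau>0$ depends only on $\eta$. At the point $z_0=(i\pi-b)/s$ we have $|z_0|\leq\varrho$ and $\Psi'(z_0)=-1$. Cauchy's estimate gives $1\leq C\epsilon^\tau e^{C\sqrt m}$. $\blacksquare$

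\subsection{Proof of Theorem \ref{size}}
\paragraph*{Upper bound}
Let $\Delta$ be the $L^2(P)$ distance from $F^0\in{\cal C}_M$ to the networks with fewer than $k^0$ units, with $\Delta=\infty$ if $k^0=1$. We claim that
\begin{equation}\label{gap}
\Delta\geq M^{-C}e^{-C\Lambda}.
\end{equation}
Lemmas \ref{flat} and \ref{tail} give $\Delta\geq\lambda_le^{-C\sqrt l}$ for every $l\geq1$. If $\kappa^2\leq\log M$, Lemma \ref{eig}(i) applies with some $l\leq C(\log M)^2$, and (\ref{gap}) follows.

If $\kappa^2>\log M$, then $d\leq2\log M/\log\kappa\leq C\log M\leq C\kappa^2$. In Lemma \ref{eig}(ii) we have $L\leq Cd\kappa$. Hence $L^{2/3}\leq C\Lambda$ and $d\log L\leq Cd+3d\log\kappa\leq C\log M$. Since $\sqrt l\leq2L^{2/3}$, we obtain (\ref{gap}) again.

Let $\epsilon=\min\{\alpha-1/2,1-\alpha\}/10$. If the constant in (a) is large enough, then $M$, $d$, $B_n$ and $1/\Delta$ are at most $n^\epsilon$, and $n$ exceeds any prescribed constant. In particular $B_n\geq3/\eta$, so $F^0\in\F_{k^0,B_n}$. Moreover
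\[
\Delta_n^2\geq\Delta^2-(2MB_n)^2P(Q_n^c)\geq n^{-2\epsilon}-8n^{5\epsilon}e^{-(\log n)^2/2}.
\]
Both conditions (\ref{cond}) follow, and Lemma \ref{select} proves (a).

\paragraph*{Lower bound}
If $\kappa<12$, then $cM^{-2}e^{c\Lambda}<1$ for small $c$, and there is nothing to prove. Assume $\kappa\geq12$ and put $L=\lfloor(d-1)\kappa/12\rfloor$, so that $L\geq d\kappa/48$.

A maximal $\vartheta$-separated subset of the ball of radius $1/2$ in $\R^{d-1}$ has at least $(2\vartheta)^{-(d-1)}\geq M$ points. Lifting $M$ of them to the upper hemisphere gives unit vectors $v_1,\dots,v_M$ with $\|v_i\pm v_j\|\geq\vartheta$ for $i\neq j$. The polynomials of degree at most $L$, restricted to the sphere, form a space of dimension at most
\[
2\binom{L+d-1}{d-1}\leq2(e\kappa/6)^{d-1}<M.
\]
So there is a nonzero vector $(c_j)$ with $\sum_jc_jp(v_j)=0$ for all these polynomials $p$. After scaling and relabelling, $\max_j|c_j|=c_M=1/2$. The functions
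\[
F_1=\sum_{j<M}\phi(v_j^Tx)+\frac12\phi(v_M^Tx),\qquad F_2=\sum_{j<M}(1-c_j)\phi(v_j^Tx)
\]
belong to ${\cal C}_M$ and have $M$ and $M-1$ units.

We now use the approximation of monomials of Newman and Rivlin \cite{NR}. If $S_m$ is a sum of $m$ independent random signs, then $\cos^m\theta={\mathbb E}\cos(S_m\theta)$. So on $[-1,1]$, $t^m$ is within ${\mathbb P}(|S_m|>L)$ of a polynomial of degree at most $L$, and this probability is at most $2e^{-L^2/(2m)}$. By (\ref{herm}), splitting the sum at $m=L^{4/3}$ and using Lemma \ref{tail},
\[
\|F_1-F_2\|^2\leq\frac{M^2}4\sum_m\hat\phi_m^2\,{\mathbb P}(|S_m|>L)\leq M^2\,2^{-L^{2/3}/2}.
\]
Here $L^{2/3}\geq\Lambda/14$. The Kullback divergence between the two laws of the sample is $n\|F_1-F_2\|^2/(2\sigma^2)$. It is at most $1/2$ if $c$ is small. By Pinsker's inequality, the two error probabilities of any estimator then sum to at least $1/2$. $\blacksquare$

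\section{Impossibility of the identification with two hidden layers}
We now consider layered MLP of any depth. Each unit applies its own continuous transfer function to an affine function of the previous layer, and the output is affine in the last hidden layer. The \emph{size} of a function is the least total number of hidden units of such an MLP that realizes it on $\R^d$.

\begin{theorem}\label{deep}
Let $d\geq2$ and $\sigma>0$, and let $P$ be any law. There is a family of MLP, with three units in the first hidden layer and one in the second, such that no sequence of estimators converges in probability to the size of $F^0$ for every $F^0$ in the family. Their transfer functions are $C^\infty$, and each derivative is bounded uniformly over the family.
\end{theorem}

\paragraph*{Remark}
The proof gives the same result if the size is defined with $C^\infty$ transfer functions. In the family, the whole first layer is known, and only the last transfer function varies.

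\paragraph*{Proof}
We use only two inputs, written $x$ and $y$. Setting the others to zero shows that they cannot reduce the size, so we take $d=2$. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. For $\omega\in\{0,1\}^{{\mathbb N}^*}$ put
\[
G_\omega(t)=\sum_{l\geq1}\omega_l2^{-l}\chi(t-1/l),\qquad s(y)=2+\sin y,\qquad F_\omega(x,y)=G_\omega\big(s(y)\sin x\big).
\]
Since $s(y)\sin x=2\sin x+\frac12\cos(x-y)-\frac12\cos(x+y)$, these functions have the announced form.

\emph{Step 1: if $\omega$ has finitely many ones, the size is at most $3$.} In this case $G_\omega=0$ on $(-\infty,3\epsilon]$ for some $\epsilon\in(0,1)$. Take a smooth positive function $\tau$ with $\tau(t)=t$ for $t\geq\epsilon$ and $\tau(t)\leq\epsilon$ for $t\leq\epsilon$. Then
\[
F_\omega(x,y)=(G_\omega\circ\exp)\big(\log\tau(\sin x)+\log s(y)\big).
\]

\emph{Step 2: if $\omega$ has infinitely many ones, the size is $4$.} Now $G_\omega$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. In particular $F_\omega$ depends on $y$. An MLP with at most three units is either a sum of continuous ridge functions, or of the form $g\circ h$ with $h$ a sum of two of them.

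In the first case, apply Lemma \ref{unique} on the strip $(-\pi,0)\times\R$, where $F_\omega=0$. It shows that $F_\omega$ is, on all of $\R^2$, a function of $x$ plus a polynomial. The derivative of this polynomial in $y$ vanishes on the strip, hence everywhere. This is a contradiction.

In the second case, for $0\leq t<1$ consider the curve $x=\xi_t(y):=\arcsin(t/s(y))$, $y\in\R$, on which $F_\omega=G_\omega(t)$. Suppose that $t>0$ and that $h$ is not constant on this curve. Then $g$ equals $G_\omega(t)$ on an open interval of values taken by $h$ on the curve. So $F_\omega$ is constant on a nonempty open subset of $(0,\pi)\times\R$, which is false. Hence $h$ equals a constant $\Phi(t)$ on the curve. By continuity this also holds for $t=0$, where the curve is the axis $x=0$.

If one of the two ridge functions in $h$ depended on $x$ only, the other would be constant on this axis, and $h$ would not depend on $y$. So $h=a(y+\lambda x)+b(y+\mu x)$, with $b=\Phi(0)-a$. As $h$ is not constant, $\lambda\neq\mu$ and $a$ is not constant. For small $x\geq0$ and all $y$,
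\begin{equation}\label{fe}
\Phi(s(y)\sin x)-\Phi(0)=a(y+\lambda x)-a(y+\mu x).
\end{equation}

Put $x=\xi_t(y)$ in (\ref{fe}) and integrate in $y$ against a smooth compactly supported density. For small $t$, the maps $y\mapsto y+\lambda\xi_t(y)$ and $y\mapsto y+\mu\xi_t(y)$ are diffeomorphisms that depend smoothly on $t$. Changing variables shows that $\Phi$ is $C^\infty$ on some interval $[0,t_0]$. Write $\Phi(t)-\Phi(0)=c_1t+c_2t^2+c_3t^3+O(t^4)$.

Divide (\ref{fe}) by $x$ and let $x\downarrow0$. We get $(\lambda-\mu)a'=c_1s$ in the sense of distributions. So $a$ is smooth, $c_1\neq0$, and $a'''$ is a multiple of $\sin y=s(y)-2$. Comparing the coefficients of $x^3$ in (\ref{fe}) gives, for some constant $A$,
\[
c_3s^3-\frac{c_1}6s=A(s-2)\qquad\mbox{for all }s\in[1,3].
\]
The constant term forces $A=0$, and then $c_1=0$. This is a contradiction.

\emph{Step 3.} We finish with a category argument, of the kind introduced by Le Cam and Schwartz \cite{LCS}. Given a sequence of estimators, let $\pi_n(\omega)$ be the probability under $F_\omega$ that the $n$-th one equals $4$. The Kullback divergence between two laws of the sample is at most $n\|G_\omega-G_{\omega'}\|_\infty^2/(2\sigma^2)$. So $\pi_n$ is continuous on the compact metric space $\{0,1\}^{{\mathbb N}^*}$. If the estimators were consistent, $\pi_n$ would converge pointwise to the indicator of the sequences with infinitely many ones. This function is discontinuous everywhere, whereas by Baire's theorem a pointwise limit of continuous functions has a point of continuity. $\blacksquare$

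\section{Conclusion}
Under H-1 and H-2, the number of units of a perceptron with one hidden layer can be estimated without choosing a transfer function, checking identifiability or bounding the model in advance. For separated logistic units and Gaussian inputs of fixed dimension, ignoring the transfer function does not change the order of the logarithm of the sample size. This sample size is exponential in a power of the number of units, so consistency alone is a weak guarantee when there are few inputs. With a second hidden layer and unknown transfer functions, consistent estimation fails, and further assumptions are necessary. We have not determined the lightest consistent penalty, nor given an efficient algorithm for the criterion.

\end{document}
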